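# Choice of Observation Times in the Estimation of Fractional Derivatives of a Gaussian Spectral Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a centered Gaussian stationary sequence which may be observed at $n$ times of our choice. Its spectral function lies in a Hölder ball of known order $\gamma\in(0,1]$ and may be singular. We prove that the fractional derivative of order $\alpha\in[0,\gamma)$ can be estimated in the uniform norm with minimax speed $1/\sqrt n$ if and only if $\alpha<\gamma/2$, even if the times are chosen sequentially.

Below this threshold an explicit deterministic set of times attains that speed. The times must be spread over an interval of length of order at least $n^{1/\gamma}$, and consecutive observations give only $n^{-\gamma/2}$.

For times chosen before the experiment, possibly at random, we also find the exact order of the risk in the remaining cases. Above the threshold it is $(\ln n/n)^{1-\alpha/\gamma}$. At the threshold it is $n^{-1/2}\ln n$ if $\gamma=1$, but $n^{-1/2}\ln^{3/2}n$ if $\gamma<1$.

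## 1. Notation. Statement of the problem.

Fractional derivatives enter statistics through Abel's equation and related inverse problems. See [6] for the white noise model, [14] for distribution functions, and the monograph [20] for the calculus itself.

Ostrovsky and Sirota [15] treat the spectral function $F$ of a Gaussian stationary sequence. They assume a continuous positive spectral density, with some extra smoothness to control the bias. For $\alpha<1/2$ they estimate $F^{(\alpha)}$ from $n$ consecutive values with uniform error of order $1/\sqrt n$. As they do, we call the problem *well posed* when this speed is attainable. Their paper contains no minimax lower bound.

**We ask how far this result can be improved when the estimate is arbitrary, the spectral density need not exist, and the $n$ observation times are at our disposal.**

A spectral function which is Hölder of order $\gamma$ has continuous derivatives of all orders below $\gamma$. We show that the problem is well posed for exactly the lower half of these orders. The number $1/2$ in [15] is the case $\gamma=1$.

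For $\alpha=0$ and consecutive observations, the classical theory [7], [11], [4] requires at least a square integrable density. Without this, even the sample variance may converge more slowly than $1/\sqrt n$, see [19]. Random sampling as a remedy for aliasing goes back to Shapiro and Silverman [21]. Philippe and Viano [18] showed that heavy-tailed sampling can destroy long memory; see also [16]. The closest work on the choice of times is that of Eldar, Li, Musco and Musco [5]. They read selected entries of independent Gaussian vectors and estimate a finite Toeplitz covariance matrix in the operator norm. We know of no earlier matching bounds for $F$ or $F^{(\alpha)}$ over all choices of times on one trajectory.

Let $\eta(k)$, $k\in\mathbb Z$, be a real centered Gaussian stationary sequence with covariance

$$r(k)=\int_{\mathbb T}e^{ikx}\,dF(x),\qquad \mathbb T=\mathbb R/2\pi\mathbb Z .$$

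Here $F$ is a symmetric measure, and $F(\lambda)=F([0,\lambda])$. For $0<\gamma\le1$ put

$$\mathcal F_\gamma=\{F:\ F(I)\le |I|^\gamma\ \text{ for every arc } I\}.$$

We write $\|\cdot\|$ for the uniform norm on $[0,2\pi]$ and $|Z|_p=(\mathbf E|Z|^p)^{1/p}$. For a frequency $x\in\mathbb T$, $|x|$ is its distance from $0$. Positive constants $c,C$, and those implied by $\asymp$, depend only on $\alpha$ and $\gamma$.

Let $g$ be Hölder of order greater than $\alpha\in(0,1)$, with $g(0)=0$. Extend it by zero to the negative half-line. Its Riemann–Liouville derivative is then given by Marchaud's formula [20, §13]:

$$D^\alpha g(\lambda)=\frac{\alpha}{\Gamma(1-\alpha)}\int_0^\infty\frac{g(\lambda)-g(\lambda-u)}{u^{1+\alpha}}\,du. \tag{1.1}$$

We put $D^0g=g$. For $F\in\mathcal F_\gamma$ and $0\le\alpha<\gamma$, integration by parts gives

$$F^{(\alpha)}(\lambda):=D^\alpha F(\lambda)=\frac1{\Gamma(1-\alpha)}\int_0^\lambda\frac{dF(x)}{(\lambda-x)^\alpha}. \tag{1.2}$$

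By (1.1), this function is Hölder of order $\gamma-\alpha$ on $[0,2\pi]$, with constant $C$.

We shall use three elementary facts. First, let $P$ be a sine polynomial of degree at most $2K$. By Bernstein's inequality its increments over a step $u$ are at most $2\|P\|\min(1,Ku)$. Hence

$$\|D^\alpha P\|\le CK^\alpha\|P\|,\qquad \sup_\lambda|D^\alpha P(\lambda)|_2\le CK^\alpha\sup_\lambda|P(\lambda)|_2. \tag{1.3}$$

The second inequality concerns random $P$. It follows by applying the first to $\mathbf E[ZP(\cdot)]$ with $|Z|_2\le1$.

Second, covering $\mathbb T$ by arcs of length $1/L$ gives

$$\int(1+L|x+y|)^{-2}\,dF(y)\le CL^{-\gamma},\qquad F\in\mathcal F_\gamma,\quad L\ge1,\quad x\in\mathbb T. \tag{1.4}$$

Third, let $Z=\sum c_{uv}\eta(u)\eta(v)$ be a finite sum with complex coefficients. Call $H(y,z)=\sum c_{uv}e^{i(uy+vz)}$ its *symbol*. The formula for Gaussian fourth moments gives

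$$\mathbf EZ=\int H(-z,z)\,dF(z),\qquad \mathbf E|Z-\mathbf EZ|^2\le2\iint|H(y,z)|^2\,dF(y)\,dF(z). \tag{1.5}$$

For a finitely supported sequence $a$ we write $\hat a(x)=\sum a(k)e^{ikx}$. For an integer $L\ge1$ put

$$\Xi_L=\Big\{\frac{2\pi k}L:\ 0\le k<L\Big\},\qquad \phi_L(x)=\frac1L\sum_k\Big(1-\frac{|k|}L\Big)_+e^{ikx}=\frac{\sin^2(Lx/2)}{L^2\sin^2(x/2)}.$$

Then $\phi_L(x)\le C(1+L|x|)^{-2}$ and $\sum_{\xi\in\Xi_L}\phi_L(x-\xi)=1$. Also $\phi_L$ vanishes on $\Xi_L\setminus\{0\}$.

## 2. Main result: exact speed of convergence.

A *plan* selects at most $n$ distinct integer times at which $\eta$ is observed. It may use auxiliary randomness independent of $\eta$. It is

- *deterministic* if the times are fixed;
- *non-adaptive* if they depend only on the auxiliary randomness;
- *sequential* if each time may also depend on the values already observed.

An estimate $F_{\alpha,n}$ is a measurable function of the observations and the auxiliary randomness, with values in $C[0,2\pi]$. Define

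$$R_n=\inf\ \sup_{F\in\mathcal F_\gamma}\mathbf E\,\|F_{\alpha,n}-F^{(\alpha)}\|, \tag{2.1}$$

where the infimum is over all non-adaptive plans and all estimates. Let $R_n^{\rm seq}\le R_n$ be the same quantity for sequential plans.

*Heuristic arguments* (not used in the proofs). The part of the spectrum in an arc of length $1/K$ has mass at most $K^{-\gamma}$, and its oscillation stays coherent for about $K$ time units. At this mass, about $K^\gamma$ observations in a window of length $K$ are enough to see it. Thus $n$ observations give $n/K^\gamma$ independent looks, and determine the mass with error $K^{-\gamma/2}n^{-1/2}$. Differentiation multiplies this error by $K^\alpha$.

Put

$$\rho_n=\begin{cases}n^{-1/2},&0\le\alpha<\gamma/2,\\ n^{-1/2}\ln^{3/2}n,&\alpha=\gamma/2,\ \gamma<1,\\ n^{-1/2}\ln n,&\alpha=1/2,\ \gamma=1,\\ (\ln n/n)^{1-\alpha/\gamma},&\gamma/2<\alpha<\gamma.\end{cases}$$

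**Theorem 2.1.** *Let $0\le\alpha<\gamma\le1$ and $n\ge2$. Then $R_n\asymp\rho_n$. If $\alpha\ne\gamma/2$, then also $R_n^{\rm seq}\asymp\rho_n$. If $\alpha=\gamma/2$, then $R_n^{\rm seq}\ge c\sqrt{\ln n/n}$.*

*In particular, for either kind of plan, the problem is well posed on $\mathcal F_\gamma$ if and only if $\alpha<\gamma/2$.*

**Theorem 2.2.** *Let $0<\gamma\le1$, $0\le\alpha<\gamma/2$ and $2\le n\le N$. If all times must lie in $\{1,\dots,N\}$, then the minimax risk is of order*

$$n^{-1/2}+N^{-\gamma/2}$$

*for deterministic, non-adaptive and sequential plans alike.*

**Proof of both theorems.** The upper bounds are Theorems 3.1 and 4.1 below. The lower bounds are Theorems 5.1, 5.2 and 6.1. In the proofs we may assume the sample size large, because the minimax risk is non-increasing in $n$ and the zero estimate has bounded error. ∎

**Remark 2.1.** Taking $N=n$ shows that consecutive observations give exactly $n^{-\gamma/2}$ when $\alpha<\gamma/2$. In this range, $n$ suitably placed observations are as good, up to a constant, as a complete record of length $n^{1/\gamma}$.

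**Remark 2.2.** At $\alpha=\gamma/2$ all dyadic scales contribute equally. For $\gamma=1$ the same observations serve all scales at once. For $\gamma<1$ no set of times can do this, by Lemma 6.1. This is the source of the extra factor $\sqrt{\ln n}$.

## 3. A deterministic plan. Non-asymptotic estimate.

**Theorem 3.1.** *Let $0\le\alpha<\gamma/2$ and $2\le n\le N$. There are a set of at most $n$ times in $\{1,\dots,N\}$ and an estimate based on them such that*

$$\sup_{F\in\mathcal F_\gamma}\mathbf P\Big(\sqrt{\min(n,N^\gamma)}\ \|F_{\alpha,n}-F^{(\alpha)}\|>u\Big)\le Ce^{-cu},\qquad u>0. \tag{3.1}$$

**Proof.**

**1. Thin measures.** Let $m\ge1$ and $h\ge1$ be real, and let $L\le m^h$ be a positive integer. We construct a probability $\nu$ on $\mathbb Z/L\mathbb Z$ with at most $4m$ atoms such that

$$\hat\nu(\xi):=\sum_{t\bmod L}\nu(t)e^{it\xi}\quad\text{satisfies}\quad|\hat\nu(\xi)|\le\frac{h+3}{\sqrt m},\qquad \xi\in\Xi_L\setminus\{0\}. \tag{3.2}$$

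We use the sets of Bose and Chowla [3] and a theorem of Katz, as Andersson [1] did for power sums. Katz's theorem [10] says the following. If $g$ generates the field $\mathbb F_{q^d}$ over $\mathbb F_q$, $d\ge2$, and $\chi$ is a non-trivial multiplicative character of $\mathbb F_{q^d}$, then

$$\Big|\sum_{a\in\mathbb F_q}\chi(g+a)\Big|\le(d-1)\sqrt q .$$

Take a prime $q\in(m,2m]$. Put $d=\lceil h\rceil+2$ and $Q=q^d-1$, so that $Q\ge Lq$. Let $g$ be a primitive element of $\mathbb F_{q^d}$, and write $g+a=g^{l_a}$ for $a\in\mathbb F_q$. Then

$$\Big|\frac1q\sum_ae^{2\pi ikl_a/Q}\Big|\le\frac{d-1}{\sqrt q}\qquad\text{whenever } Q\nmid k .$$

Put $x_a=Ll_a/Q$. Give the integer $t$ the mass $q^{-1}\sum_a(1-|t-x_a|)_+$, and reduce modulo $L$. This defines $\nu$, with at most $2q$ atoms. By Poisson summation,

$$\sum_{t\in\mathbb Z}(1-|t-x|)_+e^{2\pi ikt/L}=\sum_{k'\equiv k\ (L)}\Big(\frac{\sin(\pi k'/L)}{\pi k'/L}\Big)^2e^{2\pi ik'x/L},\qquad x\in\mathbb R.$$

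The weights on the right sum to $1$, as one sees at $x=0$. If $L\nmid k$, then every $k'$ is non-zero, and the $k'$ divisible by $Q$ have total weight at most $(L/Q)^2\le q^{-2}$. Averaging over $x=x_a$ gives (3.2).

Regard $\nu$ as an $L$-periodic function on $\mathbb Z$, so that $L\nu(t)=\sum_{\xi\in\Xi_L}\hat\nu(\xi)e^{-it\xi}$. Its *tapered version* is $\sigma(t)=(1-|t|/L)_+\nu(t)$. This is a probability on $\mathbb Z\cap(-L,L)$ with at most $8m$ atoms, and

$$|\hat\sigma(x)|=\Big|\sum_{\xi\in\Xi_L}\hat\nu(\xi)\phi_L(x-\xi)\Big|\le\phi_L(x)+\frac{h+3}{\sqrt m},\qquad x\in\mathbb T. \tag{3.3}$$

**2. Dyadic decomposition.** Fix a smooth function $\psi$ supported in $[1/2,2]$ with $\sum_{j\ge0}\psi(k/2^j)=1$ for $k\ge1$. At level $j$ we write $K=2^j$ and

$$a_j(k)=\frac{\psi(k/K)}{\pi k},\qquad G_j(\lambda)=\sum_{k\ge1}a_j(k)r(k)\sin k\lambda=\operatorname{Im}\int\hat a_j(\lambda+z)\,dF(z),$$

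with $a_j(k)=0$ for $k\le0$. Two summations by parts give

$$|\hat a_j(x)|\le C(1+K|x|)^{-2},\qquad\text{hence}\qquad\sum_{\xi\in\Xi_K}|\hat a_j(x-\xi)|\le C. \tag{3.4}$$

By (1.4), $\|G_j\|\le CK^{-\gamma}$. The function $F(\lambda)-r(0)\lambda/2\pi$ extends to a continuous odd periodic function with sine coefficients $r(k)/\pi k$. It therefore equals $\sum_jG_j$. By (1.1) and (1.3),

$$\Big\|F^{(\alpha)}-D^\alpha\Big[\frac{r(0)\lambda}{2\pi}+\sum_{j\le J}G_j\Big]\Big\|\le C\,2^{-J(\gamma-\alpha)}. \tag{3.5}$$

**3. Estimation of one level.** Let $\nu_j$ be the measure of step 1 with modulus $K$ and $m=K^\gamma$, $h=1/\gamma$. Let $\sigma_j$ be its tapered version. For a finitely supported probability $\tau$ on $\mathbb Z$, put $\mu=\sigma_j*\tau$ and

$$G_j^\tau(\lambda)=\sum_{u,k}\mu(u)\,K\nu_j(u+k)\,a_j(k)\sin(k\lambda)\,\eta(u)\eta(u+k). \tag{3.6}$$

Each atom $T$ of $\tau$ requires at most $24K^\gamma$ observations. These are at the points of $T+\operatorname{supp}\sigma_j$, and at the points of $(T-K,T+3K)$ where $\nu_j>0$.

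Suppose that $|\hat\tau|\le\phi_L+\delta$, where $L$ is a multiple of $K$. We claim that

$$\sup_\lambda|G_j^\tau(\lambda)-G_j(\lambda)|_2\le CK^{-\gamma/2}\beta,\qquad \beta:=L^{-\gamma/2}+\delta K^{-\gamma/2}. \tag{3.7}$$

By (3.3), $|\hat\mu|\le\phi_L+\delta(\phi_K+CK^{-\gamma/2})$. Both $\phi_L$ and $\phi_K$ vanish on $\Xi_K\setminus\{0\}$. Together with (1.4), this gives

$$\sup_x\int|\hat\mu(x+y)|^2\,dF(y)\le C\beta^2,\qquad \max_{\xi\in\Xi_K\setminus\{0\}}|\hat\mu(\xi)|\le C\beta. \tag{3.8}$$

Replace $\sin k\lambda$ by $e^{ik\lambda}$ in (3.6). The resulting quadratic form has imaginary part $G_j^\tau(\lambda)$ and symbol

$$H(y,z)=\sum_{\xi\in\Xi_K}\hat\nu_j(\xi)\,\hat a_j(\lambda+z-\xi)\,\hat\mu(y+z-\xi).$$

In its mean (1.5), the term $\xi=0$ has imaginary part $G_j(\lambda)$. The other terms total at most $CK^{-\gamma/2}\beta$, by (3.2), (3.4) and (3.8). The same three bounds and Minkowski's inequality give

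$$\Big(\int|H(y,z)|^2\,dF(y)\Big)^{1/2}\le C\beta\,\big(|\hat a_j(\lambda+z)|+K^{-\gamma/2}\big).$$

By (1.4) and (1.5) the variance is at most $C\beta^2K^{-\gamma}$. This proves (3.7).

**4. The plan.** Put $\varepsilon=\gamma/2-\alpha$ and $n_*=c_0\min(n,N^\gamma)$, where $c_0$ is a small constant. If $n_*$ is bounded, the zero estimate satisfies (3.1). So let $n_*$ be large.

Let $L$ be the least power of two with $L^\gamma\ge n_*$. Let $J$ be the least integer with $2^{J(\gamma+2\varepsilon)}\ge n_*$. Then $2^J$ divides $L$. Since $\gamma+2\varepsilon=2(\gamma-\alpha)$, the right side of (3.5) is at most $Cn_*^{-1/2}$. For $0\le j\le J$ put

$$B_j=n_*2^{-j(\gamma+\varepsilon)}\ \ge\ c\,n_*^{\varepsilon/(\gamma+2\varepsilon)}.$$

Thus $L\le B_j^h$ for some $h=h(\alpha,\gamma)$. Let $\tau_j$ be the tapered measure of step 1 with modulus $L$ and $m=B_j$. Define

$$\tilde r=\sum_u\tau_0(u)\eta(u)^2,\qquad F_{\alpha,n}=D^\alpha\Big[\frac{\tilde r\lambda}{2\pi}+\sum_{j\le J}G_j^{\tau_j}\Big].$$

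This estimate uses at most $C\sum_jB_j2^{j\gamma}\le Cn_*$ times, all in $(-2L,4L)$. For small $c_0$ there are at most $n$ of them, and a translate of them lies in $\{1,\dots,N\}$.

**5. Moments.** Put $e_j=G_j^{\tau_j}-G_j$. By (3.3) we may use (3.7) with $\delta=CB_j^{-1/2}$, which gives

$$\sup_\lambda|e_j(\lambda)|_2\le CK^{(\varepsilon-\gamma)/2}n_*^{-1/2}.$$

A polynomial $Z$ of degree at most two in Gaussian variables satisfies $|Z|_p\le Cp|Z|_2$ for $p\ge2$, see [9, Chapter 5]. Nikolskii's inequality gives $\|e_j\|\le CK^{1/p}\|e_j\|_{L^p(0,2\pi)}$. By (1.3) and Fubini's theorem, for $p\ge4/\varepsilon$,

$$\big|\,\|D^\alpha e_j\|\,\big|_p\le Cp\,K^{\alpha+1/p+(\varepsilon-\gamma)/2}n_*^{-1/2}\le Cp\,2^{-j\varepsilon/4}n_*^{-1/2}.$$

The statistic $\tilde r$ is unbiased for $r(0)$ and has symbol $\hat\tau_0(y+z)$. By (1.4), (1.5) and (3.3), $|\tilde r-r(0)|_p\le Cp\,n_*^{-1/2}$. Summing over $j$, we obtain

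$$\big|\,\|F_{\alpha,n}-F^{(\alpha)}\|\,\big|_p\le Cp\,n_*^{-1/2},\qquad p\ge4/\varepsilon.$$

Markov's inequality with $p$ proportional to $u$ gives (3.1). ∎

## 4. Random plans. The orders $\alpha\ge\gamma/2$.

**Theorem 4.1.** *If $\gamma/2\le\alpha<\gamma$, then $R_n\le C\rho_n$.*

**Proof.** It suffices to use $Cn$ observations, since $n$ may afterwards be replaced by $cn$. Put $m=\lceil n/\ln n\rceil$. Let $J$ be the largest integer with $2^{J\gamma}\le m$, and let $L\ge2^J$ be a power of two, to be chosen in step 4.

The observations come in *blocks*. Each block has its own shift $T$, and the shifts are independent and uniform on $\{1,\dots,L\}$. In steps 1–3 each block reads its own independent copy of $\eta$. Step 4 removes this assumption.

**1. A pilot estimate.** A block of level $j$ computes (3.6) with $\tau$ the unit mass at $T$. This statistic is unbiased for $G_j$, because $\mathbf E\,K\nu_j(T+t)=1$ for every $t$. Apply (3.7) conditionally on $T$, with $\delta=1$. The root mean square error is at most $CK^{-\gamma}$, uniformly in $\lambda$.

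Put $\varepsilon=\alpha-\gamma/2\ge0$ and $s_J=\sum_{j=0}^J2^{j\varepsilon}$. Estimate $G_j$, for $j\le J$, by the average of

$$B_j=\big\lceil m\,2^{j(\varepsilon-\gamma)}/s_J\big\rceil$$

blocks of level $j$. Estimate $r(0)$ by the average of $\eta(T)^2$ over $m$ further blocks. Substitute these estimates into the bracket in (3.5) and apply $D^\alpha$. Call the result $U$. It uses at most $m+24\sum_jB_j2^{j\gamma}\le Cm$ observations.

By (1.3), level $j$ contributes at most $C2^{2j(\alpha-\gamma)}/B_j\le Cs_J2^{j\varepsilon}/m$ to the variance of $U(\lambda)$. The levels are independent. The bias (3.5) is at most $C2^{J\varepsilon}m^{-1/2}$. Hence

$$\sup_\lambda|U(\lambda)-F^{(\alpha)}(\lambda)|_2\le Cs_Jm^{-1/2}.$$

We have $s_J\asymp m^{\varepsilon/\gamma}$ if $\varepsilon>0$, and $s_J\asymp\ln n$ if $\varepsilon=0$. So, unless $(\alpha,\gamma)=(1/2,1)$,

$$\sup_\lambda|U(\lambda)-F^{(\alpha)}(\lambda)|_2\le C_1\rho_n. \tag{4.1}$$

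**2. The case $\alpha=1/2$, $\gamma=1$.** Here we use a single block of $3m$ consecutive values. In the bracket in (3.5), replace each $r(k)$, $0\le k\le2m$, by the unbiased estimate

$$\tilde r(k)=\frac1m\sum_{u=1}^m\eta(T+u)\eta(T+u+k).$$

After applying $D^{1/2}$ we get $U(\lambda)=\sum_kc_k(\lambda)\tilde r(k)$, where $|c_k|\le C(1+k)^{-1/2}$ by (1.3). Since $dF\le dx$, formula (1.5) and Parseval's identity bound the variance by $Cm^{-1}\sum_k c_k^2\le Cm^{-1}\ln m$. The bias is at most $Cm^{-1/2}$. Thus (4.1) holds in this case too.

**3. Medians.** We use the median device of [13]. Take $\ell$ independent pilots, where $\ell$ is the least odd integer not below $\ln n$. Let $U^*(\lambda)$ be their median. If the median deviates, then at least half of the pilots do. So (4.1) and Chebyshev's inequality give

$$\mathbf P\big(|U^*(\lambda)-F^{(\alpha)}(\lambda)|>uC_1\rho_n\big)\le(2/u)^\ell,\qquad u\ge1.$$

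Put $b=1/(\gamma-\alpha)$. Divide $[0,2\pi]$ into $\lceil n^b\rceil$ equal parts, and let $F_{\alpha,n}$ interpolate $U^*$ linearly between the grid points. The largest error on the grid exceeds $uC_1\rho_n$ with probability at most $3(2e^b/u)^\ell$, so its mean is at most $C\rho_n$. Interpolation adds at most $C/n$, by the Hölder continuity of $F^{(\alpha)}$. The risk is therefore at most $C\rho_n$.

**4. One trajectory.** Now let all blocks read the same sequence $\eta$. Let $X$ be the vector which lists, block by block, all the values $\eta(T+t)$ with $|t|\le3m^{1/\gamma}$, whether observed or not. Its dimension is $d\le n^C$.

Given the shifts, $X$ is centered Gaussian with some covariance matrix $\Sigma$. In steps 1–3 the covariance matrix was instead the block diagonal part $\Sigma_0$ of $\Sigma$. For the shifts $T,T'$ of two different blocks and any integer $t$,

$$\mathbf E\,r(T-T'+t)^2=\iint e^{it(y+z)}\phi_L(y+z)\,dF(y)\,dF(z)\le CL^{-\gamma}.$$

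Realize the two vectors as $X=\Sigma^{1/2}Z$ and $X_0=\Sigma_0^{1/2}Z$, with $Z$ standard normal and independent of the shifts. The inequality $\|\Sigma^{1/2}-\Sigma_0^{1/2}\|_{\rm op}^2\le\|\Sigma-\Sigma_0\|_{\rm op}$, see [2, Theorem X.1.1], gives

$$\mathbf E|X-X_0|^2\le Cd^2L^{-\gamma/2}.$$

Each pilot is a quadratic form whose coefficients are bounded by $n^C$, independently of $L$. Medians and interpolation do not increase uniform distances. So the estimates computed from $X$ and $X_0$ differ by at most $n^C(|X|+|X_0|)\,|X-X_0|$. Their risks differ by at most $n^CL^{-\gamma/4}$. This is below $\rho_n$ once $L$ exceeds a suitable power of $n$. ∎

## 5. Lower bounds for sequential plans.

Multiplying $\eta$ by a constant changes the risk by a constant factor. We may therefore choose our hypotheses in $C\mathcal F_\gamma$. We may also assume that a plan uses exactly $n$ times.

We use the standard reduction to testing [22, Theorems 2.2 and 2.5]. Let the derivatives $F_0^{(\alpha)},\dots,F_M^{(\alpha)}$ be pairwise at distance at least $s$. Let $P_l$ be the law of the data under $F_l$, and let $\mathcal K$ denote the Kullback divergence. Then every estimate has maximal risk at least $cs$ in each of these cases:

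- $M=1$ and $\mathcal K(P_1,P_0)\le1$;
- $M\ge2$ and $\mathcal K(P_l,P_0)\le\frac1{10}\ln M$ for all $l$.

For Hermitian matrices $A$ and $\Sigma\succ0$, let $\|A\|_\Sigma$ be the Hilbert–Schmidt norm of $\Sigma^{-1/2}A\Sigma^{-1/2}$. This norm does not increase when $\Sigma$ increases, since $\Sigma^{-1/2}\Sigma_1^{1/2}$ is a contraction for $\Sigma_1\preceq\Sigma$. For real $\Sigma$, real $A\succeq0$ and $\theta\ge0$, the inequality $x-\ln(1+x)\le x^2/2$, $x\ge0$, gives

$$\mathcal K\big(\mathcal N(0,\Sigma+\theta A),\,\mathcal N(0,\Sigma)\big)\le\tfrac14\theta^2\|A\|_\Sigma^2. \tag{5.1}$$

**Theorem 5.1.** *Let $0\le\alpha<\gamma$. Then $R_n^{\rm seq}\ge cn^{-1/2}$. If all times lie in $\{1,\dots,N\}$, every estimate has maximal risk at least $cN^{-\gamma/2}$, however many observations are made.*

**Proof.** By (1.2), adding a measure of mass $\theta$ to $F$ increases $F^{(\alpha)}(2\pi)$ by at least $c\theta$.

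**1.** Compare white noises with variances $1$ and $1+n^{-1/2}$. Under any sequential plan the observations are independent and identically distributed. The divergence is at most $1/4$ by (5.1). This proves the first bound.

**2.** For the second bound we may reveal all of $\eta(1),\dots,\eta(N)$. Put $q=\lceil N^\gamma\rceil$ and $h=q/N\le1$. Consider two centered Gaussian stationary sequences of unit variance. The first, $X$, has covariance $e^{-h|k|}$. The second, $Y$, has spectral measure uniform on $[-h,h]$. Both spectral densities are at most $C/h$.

Interlace $q$ independent copies of $X$, one on each residue class modulo $q$, and let $\mu_X$ be the spectral measure of the result. Define $\mu_Y$ in the same way. Interlacing replaces a density $f(x)$ by $f(qx)$. Hence each of the two measures gives an arc $I$ mass at most

$$\min\big(C|I|N/q,\ |I|+1/q\big)\le C|I|^\gamma.$$

Here the first term is used when $|I|\le1/N$, and the second otherwise.

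**3.** Let $\Sigma$ and $A$ be the covariance matrices of $\mu_X$ and $\mu_Y$ on $\{1,\dots,N\}$. They split into $q$ blocks, each of some size $k\le1+1/h$. On one block, the autoregressive representation of $X$ gives

$$\operatorname{tr}(\Sigma^{-1}A)=\mathbf EY_1^2+\sum_{l=1}^{k-1}\frac{\mathbf E(Y_{l+1}-e^{-h}Y_l)^2}{1-e^{-2h}}\le C,$$

because each numerator is at most $Ch^2$. The Hilbert–Schmidt norm of a non-negative definite matrix is at most its trace. So for the full matrices $\|A\|_\Sigma^2\le Cq$. Apply (5.1) to $F_0=\mu_X$ and $F_1=\mu_X+cq^{-1/2}\mu_Y$. ∎

**Theorem 5.2.** *If $0\le\alpha<\gamma$, then $R_n^{\rm seq}\ge c(\ln n/n)^{1-\alpha/\gamma}$.*

**Proof.** We hide a narrow spectral peak at an unknown frequency. A sequential plan may look for times at which the random amplitude of this component is large. We control this by a truncated second moment argument, in the manner of [8].

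**1. Hypotheses.** Put $\varepsilon=\ln n/(128n)$ and $h=\varepsilon^{1/\gamma}$. Let $z(t)$ be a complex sequence whose real and imaginary parts are independent centered Gaussian stationary sequences with density $\varepsilon h^{-1}(1-|x|/h)_+$. Then $\mathbf E|z(t)|^2=2\varepsilon$ and $\mathbf E|z(t)|^4=8\varepsilon^2$.

Let $F_0$ correspond to standard white noise. For $\lambda\in[1,2]$, let $F_\lambda$ correspond to this noise plus the independent signal $\operatorname{Re}(z(t)e^{i\lambda t})$. The signal is Gaussian and stationary. Its spectrum consists of two triangles centered at $\pm\lambda$, of total mass $\varepsilon$. It gives an arc $I$ mass at most $\varepsilon\min(1,|I|/h)\le|I|^\gamma$. Evaluating (1.2) at the point $\lambda$, we get

$$\|F_\lambda^{(\alpha)}-F_0^{(\alpha)}\|\ge c\varepsilon h^{-\alpha}=c\varepsilon^{1-\alpha/\gamma}.$$

Draw $\lambda$ uniformly from $[1,2]$. It suffices to show that every test of $F_0$ against this mixture has error probabilities whose sum is at least $1/2$.

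**2. Truncation.** Denote the times by $t_k$ and the observed values by $y_k$. Let $\mathbf Q$ be the law under which the $y_k$ are independent standard normal variables, independent of $z$ and of the auxiliary randomness. Under $\mathbf Q$ the times are independent of $z$. Put $b=\frac1{16}\ln n$ and

$$\Omega_k=\Big\{\sum_{l\le k}|z(t_l)|^2\le b,\quad\sum_{l\le k}|z(t_l)|^4\le n^{-1/2}\Big\}.$$

By Markov's inequality,

$$\mathbf Q(\Omega_n)\ge1-2n\varepsilon/b-8n^{3/2}\varepsilon^2=3/4-o(1).$$

Define

$$z_k=z(t_k)\mathbf 1_{\Omega_k},\qquad s_k(\lambda)=\operatorname{Re}(z_ke^{i\lambda t_k}),\qquad \Lambda(\lambda)=\exp\sum_{k\le n}\Big(s_k(\lambda)y_k-\tfrac12s_k(\lambda)^2\Big),$$

and put $\bar\Lambda=\int_1^2\Lambda(\lambda)\,d\lambda$. We always have $\sum|z_k|^2\le b$ and $\sum|z_k|^4\le n^{-1/2}$. Given $z$ and the auxiliary randomness, $s_k(\lambda)$ is a function of $y_1,\dots,y_{k-1}$. Hence $\mathbf E_{\mathbf Q}\bar\Lambda=1$.

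On $\Omega_n$ nothing has been truncated. There $\bar\Lambda$ is the density, with respect to $\mathbf Q$, of the joint law of $z$ and the data under the mixture.

**3. Second moment.** Write $\Lambda(\lambda)\Lambda(\lambda')=\mathcal Ee^X$. Here $X=\sum_ks_k(\lambda)s_k(\lambda')$, and $\mathcal E$ is the final value of the exponential martingale built from $s_k(\lambda)+s_k(\lambda')$. Then

$$\mathbf E_{\mathbf Q}\mathcal E=1,\qquad \mathbf E_{\mathbf Q}\mathcal E^2\le e^{4b},\qquad |X|\le b.$$

The times are distinct, so Parseval's identity gives, for every outcome and every $\lambda'$,

$$\int_1^2X^2\,d\lambda\le\int_0^{2\pi}\Big|\sum_ks_k(\lambda')z_ke^{i\lambda t_k}\Big|^2d\lambda\le2\pi n^{-1/2}.$$

Since $|e^X-1|\le e^b|X|$, the Cauchy–Schwarz inequality yields

$$\mathbf E_{\mathbf Q}(\bar\Lambda-1)^2=\int_1^2\!\!\int_1^2\mathbf E_{\mathbf Q}\big[\mathcal E(e^X-1)\big]\,d\lambda\,d\lambda'\le Ce^{3b}n^{-1/4}=Cn^{-1/16}.$$

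The sum of the error probabilities of any test is therefore at least

$$\mathbf E_{\mathbf Q}\big[\min(1,\bar\Lambda)\mathbf 1_{\Omega_n}\big]\ge\mathbf Q(\Omega_n)-\mathbf E_{\mathbf Q}|\bar\Lambda-1|\ge3/4-o(1).\qquad∎$$

## 6. The critical order.

The next inequality holds for every set of times. Its constant does not depend on the number $J$ of scales.

**Lemma 6.1.** *Let $0<\gamma<1$, let $J\ge1$ be an integer, and put*

$$\delta=2^{-J\gamma/2},\qquad w(x)=|x|^{\gamma-1}\mathbf 1\{|x|\le\delta\}.$$

*For a finite set $S\subset\mathbb Z$ and $s,t\in S$, define*

$$\Sigma_*(s,t)=\int_{\mathbb T}e^{i(s-t)x}(1+w(x))\,dx,\qquad A(s,t)=\sum_{J<j\le2J}2^{-j\gamma/2}\Big(1-\frac{|s-t|}{2^j}\Big)_+. \tag{6.1}$$

*Then $\|A\|_{\Sigma_*}^2\le C|S|$.*

**Proof.** We pass to a tree, where the inverse covariance matrix can be computed. The comparison of Euclidean and tree energies is a known idea, see [17]. The sign pattern in step 3 is the one found for ultrametric matrices in [12]. We prove everything that we use.

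**1. Dyadic partitions.** Fix an offset $\kappa\in\{0,\dots,2^{2J}-1\}$. Let $\mathcal D_j$ be the partition of $\mathbb Z$ into the intervals $\kappa+2^jl+\{0,\dots,2^j-1\}$, $l\in\mathbb Z$. These partitions are nested. Let $\mathbf 1_W\in\mathbb R^S$ be the indicator of $W\cap S$, and let $\mathbf 1$ be the vector of ones. With $j$ running over $J<j\le2J$, put

$$v_j=2^{-j\gamma},\qquad E_j=\sum_{W\in\mathcal D_j}\mathbf 1_W\mathbf 1_W^\top,\qquad A_\kappa=\sum_j\sqrt{v_j}\,E_j,\qquad\Sigma_\kappa=I+\sum_jv_jE_j.$$

The average of $E_j(s,t)$ over $\kappa$ is $(1-|s-t|/2^j)_+$. So $A$ is the average of the matrices $A_\kappa$. By the triangle inequality and the monotonicity of the norm, it suffices to prove that, for every $\kappa$,

$$\Sigma_\kappa\preceq C\Sigma_*\qquad\text{and}\qquad\|A_\kappa\|_{\Sigma_\kappa}^2\le C|S|. \tag{6.2}$$

**2. Comparison of covariances.** Let $a\in\mathbb R^S$ and $K=2^j$. The sum of $a$ over the $l$-th interval of $\mathcal D_j$ equals

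$$\frac1{2\pi}\int_{\mathbb T}\hat a(x)\,d(x)\,e^{-ilKx}\,dx,\qquad d(x)=\sum_{s=\kappa}^{\kappa+K-1}e^{-isx}.$$

Here $|d(x)|\le CK(1+K|x|)^{-1}$. Periodizing and applying Parseval's identity, we get

$$a^\top E_ja=\frac1{2\pi K}\int_0^{2\pi/K}\Big|\sum_{\xi\in\Xi_K}(\hat a\,d)(x+\xi)\Big|^2dx\le CK\int_{\mathbb T}\frac{|\hat a(x)|^2\,dx}{(1+K|x|)^{1-\gamma/2}}.$$

The last step is the Cauchy–Schwarz inequality, together with $\sum_\xi(1+K|x+\xi|)^{-1-\gamma/2}\le C$. Next,

$$\sum_{j>J}\frac{2^{j(1-\gamma)}}{(1+2^j|x|)^{1-\gamma/2}}\le C\min\big(|x|^{\gamma-1},\ \delta|x|^{\gamma/2-1}\big)\le C(1+w(x)).$$

For the first term of the minimum, split the sum at $2^j=1/|x|$ and use $\gamma<1$. For the second, drop the $1$ in the denominator. Since $a^\top\Sigma_*a=\int|\hat a|^2(1+w)\,dx$, the first part of (6.2) follows.

**3. A telescoping sum.** Put $Q_j=(I+\sum_{J<k\le j}v_kE_k)^{-1}$. Thus $Q_J=I$ and $Q_{2J}=\Sigma_\kappa^{-1}$. The matrix $Q_{j-1}$ is block diagonal with respect to $\mathcal D_j$. For $W\in\mathcal D_j$ put

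$$u_W=Q_{j-1}\mathbf 1_W,\qquad d_W=\mathbf 1_W^\top Q_{j-1}\mathbf 1_W,\qquad c_W=\mathbf 1_W^\top Q_j\mathbf 1_W.$$

The Sherman–Morrison formula, applied in each block, gives

$$Q_j=Q_{j-1}-\sum_{W\in\mathcal D_j}\frac{v_j\,u_Wu_W^\top}{1+v_jd_W},\qquad Q_j\mathbf 1_W=\frac{u_W}{1+v_jd_W}. \tag{6.3}$$

The vector $u_W$ is the restriction of $Q_{j-1}\mathbf 1$ to $W$. So (6.3) shows by induction that $Q_j\mathbf 1$ has non-negative entries, and that the off-diagonal entries of $Q_j$ are non-positive.

Also $c_W=d_W/(1+v_jd_W)$, whence

$$d_W-c_W=v_jc_Wd_W\ge v_jc_W^2.$$

The sum of the left side over $W\in\mathcal D_j$ is $\mathbf 1^\top Q_{j-1}\mathbf 1-\mathbf 1^\top Q_j\mathbf 1$. Summing over $j$, we obtain

$$\sum_jv_j\sum_{W\in\mathcal D_j}c_W^2\le\mathbf 1^\top Q_J\mathbf 1=|S|. \tag{6.4}$$

**4. Interaction of the scales.** Put $Q=Q_{2J}$, and let $V\in\mathcal D_k$. By the sign pattern of step 3, the vector $Q\mathbf 1_V$ is non-positive outside $V$ and non-negative on $V$. The sum of its entries is $\mathbf 1_V^\top Q\mathbf 1\ge0$. Hence its $\ell^1$ norm is at most $2\,\mathbf 1_V^\top Q\mathbf 1_V$. This is at most $2c_V$, because $Q\preceq Q_k$. Consequently

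$$\operatorname{tr}(QE_kQE_j)=\sum_{V\in\mathcal D_k}\sum_{W\in\mathcal D_j}(\mathbf 1_W^\top Q\mathbf 1_V)^2\le4\sum_{V\in\mathcal D_k}c_V^2.$$

The trace is symmetric in $k$ and $j$, so

$$\|A_\kappa\|_{\Sigma_\kappa}^2=\sum_{k,j}\sqrt{v_kv_j}\,\operatorname{tr}(QE_kQE_j)\le8\sum_k\Big(\sum_{j\ge k}\sqrt{v_j/v_k}\Big)v_k\sum_{V\in\mathcal D_k}c_V^2.$$

The sum over $j$ is a bounded geometric series. Now (6.4) gives the second part of (6.2). ∎

**Theorem 6.1.** *Let $\alpha=\gamma/2$. Then $R_n\ge cn^{-1/2}\ln^{3/2}n$ if $\gamma<1$, and $R_n\ge cn^{-1/2}\ln n$ if $\gamma=1$.*

**Proof.**

**1. Hypotheses.** Let $J$ be the largest integer with $2^{J\gamma}\le n^{1/4}$. Put

$$\delta=2^{-J\gamma/2},\qquad M=\lfloor\delta^{-\gamma}\rfloor,\qquad\lambda_l=1+l/M\quad(1\le l\le M).$$

Then $J\asymp\ln M\asymp\ln n$. If $\gamma=1$, take $f_0=1$. If $\gamma<1$, take $w$ from Lemma 6.1 and

$$f_0(x)=1+\sum_{l=1}^M\big[w(x-\lambda_l)+w(x+\lambda_l)\big].$$

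Let $\Phi_K=K\phi_K/2\pi$ be the Fejér kernel. For $0<\theta\le n^{-1/4}$ define

$$g=\sum_{J<j\le2J}2^{-j\gamma/2}\Phi_{2^j},\qquad f_l(x)=f_0(x)+\theta\big[g(x-\lambda_l)+g(x+\lambda_l)\big].$$

Let $F_l$ be the measure with density $f_l$, $0\le l\le M$.

These measures belong to $C\mathcal F_\gamma$. Indeed, $\delta\le1/M$, so an arc $I$ meets the supports of at most $C(1+M|I|)$ translates of $w$. Each contributes at most $C\min(|I|,\delta)^\gamma$, and $M\delta^\gamma\le1$. Thus $F_0(I)\le C|I|^\gamma$. Further, $\int_I\Phi_K\le\min(1,K|I|)\le(K|I|)^\gamma$. So the perturbation adds at most $C\theta2^{J\gamma}|I|^\gamma\le C|I|^\gamma$.

**2. Separation.** We have $\Phi_K(x)\ge cK$ for $|x|\le1/K$. By (1.2),

$$(F_l^{(\alpha)}-F_0^{(\alpha)})(\lambda_l)\ge c\theta\sum_{J<j\le2J}2^{-j\gamma/2}2^{j\alpha}=c\theta J.$$

Let $l'>l$. The points of $[0,\lambda_l]$ are at distance at least $1/M$ from $\pm\lambda_{l'}$. Since $\Phi_K(x)\le C/(K|x|^2)$, on this interval $f_{l'}-f_0\le C\theta2^{-J}M^2\le C\theta$. Hence $(F_{l'}^{(\alpha)}-F_0^{(\alpha)})(\lambda_l)\le C\theta$. For large $n$, the functions $F_0^{(\alpha)},\dots,F_M^{(\alpha)}$ are therefore pairwise at distance at least $c\theta\ln n$.

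**3. Divergence.** The plan is non-adaptive, so we may condition on the auxiliary randomness and regard its set of times $S$ as fixed. Let $\Sigma$ be the covariance matrix on $S$ under $F_0$. Under $F_l$ it is

$$\Sigma+\theta(UAU^*+U^*AU),\qquad U=\operatorname{diag}(e^{i\lambda_ls})_{s\in S},$$

where $A$ is defined by (6.1).

Let $\gamma<1$. The matrices $U^*\Sigma U$ and $U\Sigma U^*$ correspond to the densities $f_0(x\pm\lambda_l)\ge1+w(x)$. So both dominate $\Sigma_*$. By unitary invariance and Lemma 6.1,

$$\|UAU^*+U^*AU\|_\Sigma\le2\|A\|_{\Sigma_*}\le C\sqrt n.$$

By (5.1), $\mathcal K(P_l,P_0)\le Cn\theta^2$. This is at most $\frac1{10}\ln M$ for $\theta=c\sqrt{\ln n/n}$.

Let $\gamma=1$. Then $\Sigma=2\pi I$. Also $A(s,t)\le C(1+|s-t|)^{-1/2}$, and $A(s,t)=0$ for $|s-t|\ge2^{2J}$. Hence $\mathcal K(P_l,P_0)\le CnJ\theta^2$. This is at most $\frac1{10}\ln M$ for $\theta=cn^{-1/2}$.

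In both cases the reduction to testing gives $R_n\ge c\theta\ln n$. ∎

## 7. Concluding remarks.

**A. Sharpness of the restriction in [15].** For $\gamma=1$, the hypotheses in Theorems 5.2 and 6.1 have continuous densities lying between two fixed positive constants. So the restriction $\alpha<1/2$ cannot be relaxed uniformly over such densities, by any estimate or any choice of times. In the other direction, Theorem 3.1 with $\gamma=1$ and $N=n$ gives an exponential upper bound like that of [15, Theorem 4.2], for a different estimate. It assumes only that the density is bounded.

**B. Examples.** Up to a constant factor, $\mathcal F_\gamma$ contains the following spectra:

- densities in $L^p$, $p>1$, with $\gamma=1-1/p$;
- densities with finitely many poles of order at most $2d<1$ at unknown frequencies, with $\gamma=1-2d$;
- a symmetric middle-thirds Cantor measure, with $\gamma=\ln2/\ln3$.

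In each case Theorem 3.1 with $\alpha=0$ estimates the spectral function itself with uniform error of order $1/\sqrt n$, from $n$ fixed times.

**C. Questions left open.** For sequential plans at $\alpha=\gamma/2$, we have shown only that the risk lies between $c\sqrt{\ln n/n}$ and $C\rho_n$. For $\alpha\ge\gamma/2$ our plans are random, and we do not claim that deterministic plans attain the same logarithmic factors. All our plans depend on $\alpha$ and $\gamma$; adaptation to an unknown $\gamma$ is not considered here.
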